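# The Price of Topology Mismatch: Memory-Optimal Momentum Tracking Push-Pull over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Push-Pull methods on directed networks are slowed by the mismatch between the Perron vectors of their two mixing matrices. The overlap $c_\pi$ of these vectors can be exponentially small in the number of agents $n$, even when both matrices mix in constant time. We determine the cost of this mismatch in stochastic non-convex optimization. Among linear time-invariant Push-Pull methods that store $p\ge3$ vectors per agent, the optimal slowdown is $c_\pi^{-1/(p-1)}$, up to factors polynomial in $n$ and the mixing time. A new method, Coupled Momentum Tracking Push-Pull (CMTPP), attains it with one sample and two messages per iteration, and its steady-state error has the same order as that of centralized SGD. Ordinary momentum tracking pays $c_\pi^{-1}$ under every tuning, whereas CMTPP pays $c_\pi^{-1/2}$ with the same memory and communication. On an explicit family of networks with weights at least $1/6$, every fixed memory size forces exponential time, and order $n/\log n$ vectors are necessary and sufficient for polynomial time.

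## I. Introduction

Decentralized stochastic gradient methods let a network of agents train a common model without a server [1]. Gradient tracking removes the bias caused by heterogeneous data [2]. On undirected graphs, tracking a momentum term also shortens the time needed to reach the centralized rate [3].

On directed graphs, the Push-Pull framework [4], [5] mixes models with a row-stochastic matrix $\mathbf R$ and trackers with a column-stochastic matrix $\mathbf C$. Every agent runs the same linear recursion, with no inner loop and no division by eigenvector estimates. Fan, Liao, Xu, Guo and Dian [6] combined this framework with momentum tracking in the SMTPP algorithm. They attribute a residual error floor to the *topology mismatch* between $\mathbf R$ and $\mathbf C$, and use momentum to shrink it. This raises a basic question: how much of the cost of mismatch is inherent, and how much can momentum remove?

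The mismatch is measured by $c_\pi=n\pi_R^\top\pi_C$, where $\pi_R,\pi_C$ are the Perron vectors. Stochastic Push-Pull eventually achieves linear speedup [7], [8], but the bound in [7] needs order $c_\pi^{-4}$ iterations to reach that regime. The variance-reduced method of [9] has a complexity term of order $c_\pi^{-2}$. The known ways to avoid exponential network constants change the architecture. They use inner gossip loops with push-sum normalization [10], or replace the given weights by spanning trees [11].

In this paper we answer the question within the Push-Pull architecture. Let $T_p^*(\varepsilon)$ be the best worst-case number of iterations in which a $p$-vector method reaches mean squared gradient $\varepsilon$, on networks with mixing time $\tau$ and overlap $c_\pi\le1$. We prove

$$
\frac{L\Delta}{\varepsilon}\Big(\frac{\sigma^2}{n\varepsilon}+n^{-2}c_\pi^{-\frac1{p-1}}\Big)\ \lesssim\ T_p^*(\varepsilon)\ \lesssim\ \frac{L\Delta}{\varepsilon}\Big(\frac{\sigma^2}{n\varepsilon}+p^2n\tau^2c_\pi^{-\frac1{p-1}}\Big). \tag{1}
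$$

Thus mismatch need not raise the order of the noise floor. It does limit the speed, with an exponent determined exactly by the memory. We also show that SMTPP has exponent at least $1$, although its three vectors allow exponent $1/2$. The missing ingredient is one coupling term, which lets each momentum buffer serve both the push step and the pull step.

Our class of methods is the two-matrix analogue of the state-space class of Sundararajan, Van Scoy and Lessard [12], who showed that one stored vector cannot give exact convergence. The recent lower bounds in [13] and [14] concern particular algorithms, on doubly stochastic and time-varying networks respectively. The first term of (1) is the usual statistical limit [15].

Section II states the problem and the class of methods. Section III presents CMTPP and its analysis. Section IV gives the hard networks and the lower bounds, and Section V concludes. Longer proofs are in the Appendix.

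## II. Problem Setup

### A. Problem Formulation

A network of $n$ agents solves

$$
\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),
$$

starting from a common point $x_0$. At iteration $k$, agent $i$ holds a model $x_{i,k}$ and draws one stochastic gradient $g_{i,k}$ of $f_i$ there. These vectors are the rows of $\mathbf X_k,\mathbf G_k\in\mathbb R^{n\times d}$. The matrix $\nabla\mathbf F(\mathbf X_k)$ has rows $\nabla f_i(x_{i,k})$, and $\mathbf J=\mathbf 1\mathbf 1^\top/n$. We measure accuracy at the agents' own models:

$$
\mathcal E(T):=\frac1{nT}\sum_{k=0}^{T-1}\sum_{i=1}^n\mathbb E\|\nabla F(x_{i,k})\|^2 .
$$

Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants only.

### B. Assumptions

**Assumption 1.** $\mathbf R$ is row-stochastic and $\mathbf C$ is column-stochastic. For some integer $\tau\ge1$, any two rows of $\mathbf R^\tau$, and any two columns of $\mathbf C^\tau$, are within total variation distance $1/2$. The stationary probability vectors, defined by $\pi_R^\top\mathbf R=\pi_R^\top$ and $\mathbf C\pi_C=\pi_C$, satisfy $c_\pi:=n\pi_R^\top\pi_C>0$.

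**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz. Moreover, $F(x_0)-\inf F\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x_0)\|^2\le2L\Delta$.

**Assumption 3.** Given the past, the errors $g_{i,k}-\nabla f_i(x_{i,k})$ are independent across agents, have mean zero, and have second moment at most $\sigma^2$.

*Remark 1.* Assumption 1 holds for some $\tau$ under the usual condition of positive diagonals and spanning trees with a common root [4], [6]. The two initial bounds in Assumption 2 hold if $f_i(x_0)-\inf f_i\le\Delta$ for all $i$, as in [7]. Heterogeneity is unrestricted away from $x_0$.

### C. Push-Pull Methods with $p$ Vectors

**Definition 1.** A *$p$-vector Push-Pull method* is a recursion

$$
\begin{aligned}
\mathbf S_{k+1}&=(A_0\otimes\mathbf I+A_1\otimes\mathbf R+A_2\otimes\mathbf C)\mathbf S_k+(b_0\otimes\mathbf I+b_1\otimes\mathbf R+b_2\otimes\mathbf C)\mathbf G_k,\\
\mathbf X_k&=\mathbf 1x_0^\top+(h^\top\otimes\mathbf I)\mathbf S_k,\qquad \mathbf S_0=0,
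\end{aligned}
$$

with $A_j\in\mathbb R^{p\times p}$ and $b_j,h\in\mathbb R^p$. The coefficients may depend arbitrarily on $n,\tau,c_\pi,L,\Delta,\sigma$ and the target accuracy.

Put $\hat A_j=A_j+Lb_jh^\top$. The method is *stable* on a network if

$$
\hat{\mathbf A}:=\hat A_0\otimes\mathbf I+\hat A_1\otimes\mathbf R+\hat A_2\otimes\mathbf C
$$

has spectral radius at most one. This excludes exponentially growing modes when every $f_i$ has Hessian $L\mathbf I$.

**Definition 2.** The *complexity* $T(\varepsilon)$ of a method on a network is the least $T_0\ge1$ such that $\mathcal E(T)\le\varepsilon$ for all $T\ge T_0$ and all problems satisfying Assumptions 2 and 3.

*Remark 2.* After its idle first iteration is dropped, SMTPP reads

$$
\begin{gathered}
\mathbf M_k=(1-\lambda)\mathbf M_{k-1}+\lambda\mathbf G_k,\qquad
\mathbf V_k=\mathbf C\mathbf V_{k-1}+\mathbf M_k-\mathbf M_{k-1},\\
\mathbf X_{k+1}=\mathbf R(\mathbf X_k-\eta\mathbf V_k).
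\end{gathered}
$$

It is a 3-vector method with state $(\mathbf X_k-\mathbf X_0,\mathbf C\mathbf V_{k-1},\mathbf M_{k-1})$. The choice $\lambda=1$ gives stochastic Push-Pull.

## III. Algorithm and Convergence Analysis

### A. The CMTPP Algorithm

Fix $p\ge3$ and put $m=p-2$. Let $\delta\in(0,1)$ be the unique solution of

$$
c_\pi(\delta^{-m}-1)=\delta/8. \tag{2}
$$

For an effective step size $\eta>0$, set

$$
a=\frac1{15000\,pn\tau^2},\qquad \lambda=\delta a,\qquad \gamma=\eta\Big(1+\frac8\delta\Big)\delta^m. \tag{3}
$$

By (2), either $\delta^m\ge1/2$ or $\delta^{m+1}\ge4c_\pi$. Hence

$$
\delta\ge\min\{1/2,\ c_\pi^{1/(p-1)}\}. \tag{4}
$$

**Algorithm 1: Coupled Momentum Tracking Push-Pull (CMTPP), in matrix form.**

Initialize $\mathbf X_0=\mathbf 1x_0^\top$ and $\mathbf V_0=\mathbf M^1_0=\dots=\mathbf M_0^m=0$. For $k=0,1,\dots$, draw $\mathbf G_k$, pull $\mathbf R\mathbf X_k$, push $\mathbf C\mathbf V_k$, and compute

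$$
\mathbf M^0_k=\gamma\mathbf G_k+(\mathbf C-\mathbf I)\mathbf V_k, \tag{5}
$$

$$
\mathbf V_{k+1}=\mathbf V_k+\mathbf M^0_k+(\mathbf R-\mathbf I)\mathbf X_k, \tag{6}
$$

$$
\mathbf M^j_{k+1}=(1-\lambda)\mathbf M^j_k+(a-\lambda)\mathbf M^{j-1}_k,\qquad j=1,\dots,m, \tag{7}
$$

$$
\mathbf X_{k+1}=\mathbf R\mathbf X_k-\sum_{j=1}^m\binom mj\mathbf M^j_k. \tag{8}
$$

The variable $\mathbf M^0$ is temporary, so this is a $p$-vector method.

**1) Tracking (Push), Eqs. (5)–(6).** Without the last term of (6), $\mathbf M^0$ is $\gamma$ times the usual gradient tracker, and $\mathbf V$ is its running sum. The device of pushing this sum is taken from [16].

**2) Momentum and Descent (Pull), Eqs. (7)–(8).** The tracker passes through $m$ momentum buffers. For $p=3$, again without the last term of (6), $\mathbf M^1$ is a rescaled SMTPP momentum tracker delayed by one step.

**3) Coupling, Eq. (6).** Each agent adds its pull correction to the vector that it pushes. This costs no memory or communication. A related feedback is used in surplus consensus [17] to preserve the network sum. Here it makes the momentum filter act inside both mixing recursions, as Lemma 3 shows.

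*Remark 3.* Since $\mathbf R^k\mathbf C^k\mathbf 1\to c_\pi\mathbf 1$ geometrically, the agents can obtain $c_\pi$ from one preliminary run with scalar messages.

### B. Preliminary Lemmas

We identify a sequence with its series $\sum_{k\ge0}\mathbf W_kz^{-k}$ and write $D=z-1$. Put

$$
\Lambda_R=\mathbf I-\mathbf R,\quad \Lambda_C=\mathbf I-\mathbf C,\quad \Pi_R=\mathbf 1\pi_R^\top,\quad \Pi_C=\pi_C\mathbf 1^\top .
$$

Note that $\Pi_R\Pi_C=c_\pi\mathbf J$.

**Lemma 1 (Mixing).** *On $|1+w|\ge1-\frac1{4\tau}$ there is an analytic matrix function $\mathbf B(w)$ such that, for $w\ne0$,*

$$
(w\mathbf I+\Lambda_R)^{-1}(w\mathbf I+\Lambda_C)^{-1}=\frac{c_\pi}{w^2}\mathbf J+\frac1w\mathbf B(w). \tag{9}
$$

*It satisfies $\|\mathbf B(w)\|_F\le608n\tau^2$ and $(\mathbf I-\mathbf J)\mathbf B(0)(\mathbf I-\mathbf J)=0$.*

*Proof.* See Appendix A.

Define the scalar filters

$$
\beta=\frac{D+\lambda}{D+a},\qquad w=D\beta^m,\qquad \kappa=D-w,\qquad \varphi=\beta^{-m}-1=\frac\kappa w,
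$$

and the region $\mathcal D=\{z:|z|\ge1-\frac\lambda{2p}\}$.

**Lemma 2 (Filter Bounds).** *On $\mathcal D$,*

$$
|\kappa|\le6pa,\qquad c_\pi|\varphi|\le\frac\delta4,\qquad |\delta/\beta|^m\le2,\qquad |\delta/\beta|^m|\kappa|\le18p\lambda,
$$

*and $|1+w|\ge1-\frac1{4\tau}$.*

*Proof.* See Appendix B.

**Lemma 3 (Shared Momentum).** *The iterates of CMTPP satisfy*

$$
\big[(w\mathbf I+\Lambda_C)(w\mathbf I+\Lambda_R)+w\kappa\mathbf I\big](\mathbf X-\mathbf X_0)=-\gamma\kappa\mathbf G. \tag{10}
$$

*Proof.* Since $\Lambda_R\mathbf X_0=0$, we may take $\mathbf X_0=0$. By (7), (8) and the binomial theorem,

$$
(D\mathbf I+\Lambda_R)\mathbf X=-\varphi\mathbf M^0 .
$$

By (5) and (6),

$$
(D\mathbf I+\Lambda_C)\mathbf M^0=\gamma D\mathbf G+\Lambda_C\Lambda_R\mathbf X .
$$

Eliminating $\mathbf M^0$ gives

$$
\big[D^2\mathbf I+D(\Lambda_R+\Lambda_C)+\beta^{-m}\Lambda_C\Lambda_R\big]\mathbf X=-\gamma\varphi D\mathbf G .
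$$

Multiplication by $\beta^m$ yields (10). ∎

*Remark 4.* The first term of (9) carries the average gradient, and the second is the mismatch. Their ratio is governed by $|w|/c_\pi$. Ordinary momentum leaves $w=D$ and multiplies both terms by the same filter, so it cannot improve this ratio. The coupling replaces $D$ by $w\approx\delta^mD$ at low frequencies, in both factors at once.

### C. Stability of the Error System

**Lemma 4 (Transfer Function).** *CMTPP satisfies $\mathbf X-\mathbf X_0=-\eta D^{-1}\Psi(z)\mathbf G$, where $\Psi$ is a real rational matrix with*

$$
\sup_{z\in\mathcal D}\|\Psi(z)\|_F\le24,\qquad \Psi(1)=\mathbf J,\qquad (\mathbf I-\mathbf J)\Psi'(1)(\mathbf I-\mathbf J)=0. \tag{11}
$$

*Proof.* See Appendix C.

Centralized SGD corresponds to $\Psi\equiv\mathbf J$. The next lemma shows that (11) suffices for the same guarantee. Its proof combines a virtual sequence with a small-gain argument, in the spirit of [2].

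**Lemma 5 (Descent).** *Let Assumptions 2 and 3 hold. Suppose that $\mathbf X-\mathbf X_0=-\eta D^{-1}\Psi\mathbf G$, with $\Psi$ as in (11) and $\eta L\le\lambda/(5000p)$. Then, for every $T\ge1$,*

$$
\mathcal E(T)\le\frac{8\Delta}{\eta T}+\frac{800\,\eta L\sigma^2}{n}. \tag{12}
$$

*Moreover, $\mathbf I+\eta LD^{-1}\Psi(z)$ is invertible for $|z|>1$.*

*Proof.* See Appendix D.

### D. Convergence Analysis

**Theorem 1 (Non-convex Convergence Rate).** *Let Assumptions 1–3 hold and let $p\ge3$. For every $0<\eta\le\lambda/(5000pL)$, CMTPP is stable and satisfies (12). For $0<\varepsilon\le L\Delta$, a suitable $\eta$ gives*

$$
T(\varepsilon)\lesssim\frac{L\Delta}\varepsilon\Big(\frac{\sigma^2}{n\varepsilon}+p^2n\tau^2\big(1+c_\pi^{-1/(p-1)}\big)\Big).
$$

*Proof.* See Appendix E.

The right side of (12) contains no network quantity other than $n$. The topology only restricts the range of admissible step sizes.

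## IV. Lower Bounds

### A. Network Topologies

Fix $p\ge2$, $\ell\ge1$, $n\ge\ell+2p+3$ and $0<\theta\le3^{-\ell}$. Put $\varrho=\theta^{1/\ell}$ and $q=\varrho/(2-2\varrho)\le1/4$.

Label the agents as a hub $0$, a chain $1,\dots,\ell$, and leaves. Give each leaf one of the self-weights

$$
r_j=\frac14+\frac j{4p},\qquad j=0,\dots,p,
$$

using every value at least twice. With $\mathbf e_i$ the unit vectors, define

$$
\mathbf e_i^\top\mathbf R=
\begin{cases}
\frac12\mathbf e_0^\top+\frac12\mathbf e_\ell^\top,& i=0,\\[2pt]
(\frac12-q)\mathbf e_i^\top+q\,\mathbf e_{i-1}^\top+\frac12\mathbf e_\ell^\top,&1\le i\le\ell,\\[2pt]
r_j\mathbf e_i^\top+(1-r_j)\mathbf e_0^\top,& i\text{ a leaf of weight }r_j,
\end{cases}
$$

and $\mathbf C=c\,\mathbf I+(1-c)\mathbf e_0\mathbf 1^\top$.

Call this network $\mathcal N_c$. Its reversal $\mathcal N_c^\top$ pulls with $\mathbf C^\top$ and pushes with $\mathbf R^\top$. We use the four networks with $c\in\{1/4,1/2\}$. They have positive diagonals, and every nonzero weight is at least $\varrho/2$.

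**Lemma 6 (Hard Networks).** *The four networks satisfy Assumption 1 with $\tau=6$ and $c_\pi=n\theta$. There are $t\in[0,\theta]$ and a probability vector $v$ supported on the chain such that*

$$
v^\top\mathbf R=(1-t)v^\top+t\,\mathbf e_0^\top. \tag{13}
$$

*Proof.* See Appendix F.

By (13), the chain behaves like a single leaf with self-weight $1-t$.

### B. Constraints on Fast Methods

Take $d=1$, $x_0=0$ and $f_i(x)=\frac L2(x-u_i)^2$. For a $p$-vector method, the transfer function from $u$ to $\mathbf X$ is

$$
\mathbf H(z)=-L(h^\top\otimes\mathbf I)(z\mathbf I-\hat{\mathbf A})^{-1}(b_0\otimes\mathbf I+b_1\otimes\mathbf R+b_2\otimes\mathbf C).
$$

Define also the local characteristic polynomial

$$
\chi(z,r,c)=\det(zI-\hat A_0-r\hat A_1-c\hat A_2).
$$

**Lemma 7 (Frequency Response).** *Suppose that $0<\varepsilon\le L\Delta/(4n^2)$ and $T(\varepsilon)\le T$ on some network, where $T$ is an integer. Put $s=L\Delta/(8n^2\varepsilon T)$. Then*

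$$
s\le\frac1{16},\qquad T\ge\frac{L\Delta\sigma^2}{8n\varepsilon^2},
$$

*and all entries of $\mathbf H(z)$ lie in $[\frac1{2n},\frac3{2n}]$ for $1<z\le1+2s$.*

*Proof.* See Appendix G.

The responses of the chain and of the leaves are values of one low-degree rational function of the self-weight. Interpolation then gives the following constraint.

**Lemma 8 (Chain versus Leaves).** *If the hypothesis of Lemma 7 holds on $\mathcal N_c$, then for $1<z\le1+2s$,*

$$
|\chi(z,1-t,c)|\le6\cdot24^p\,\theta\max_j|\chi(z,r_j,c)|. \tag{14}
$$

*If the method is stable on $\mathcal N_c$, all roots of each $\chi(\cdot,r_j,c)$ lie in the closed unit disc. On $\mathcal N_c^\top$, both statements hold with the last two arguments of $\chi$ interchanged.*

*Proof.* See Appendix H.

### C. The Optimal Exponent

**Theorem 2 (Lower Bounds).** *With the parameters of Section IV-A and $0<\varepsilon\le L\Delta/(4n^2)$, the inequality*

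$$
T(\varepsilon)\gtrsim\frac{L\Delta}\varepsilon\Big(\frac{\sigma^2}{n\varepsilon}+\frac{\theta^{-\xi}}{n^2}\Big)
$$

*holds in each of the following cases.*

*(a) For every $p$-vector method that is stable on the four networks, it holds on at least one of them with $\xi=1/(p-1)$.*

*(b) For every $p$-vector method that is stable on $\mathcal N_{1/2}$, even one designed for that network, it holds there with $\xi=1/p$.*

*(c) For SMTPP with any $\eta>0$ and $\lambda\in(0,1]$, it holds on $\mathcal N_{1/2}$ (built with $p=3$) with $\xi=1$.*

*Proof.* See Appendix I.

Formally, $T_p^*(\varepsilon)$ is the infimum of the worst-case $T(\varepsilon)$ over networks with given $(n,\tau,c_\pi)$, taken over $p$-vector methods that are stable on all those networks.

**Corollary 1.** *If $p\ge3$, $n\ge2p+4$, $\tau\ge6$, $c_\pi\le1$ and $0<\varepsilon\le L\Delta/(4n^2)$, then (1) holds.*

*Proof.* Combine Theorem 1 with Theorem 2(a) for $\ell=1$ and $\theta=c_\pi/n$. ∎

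**Corollary 2.** *Let $\sigma=0$ and $0<\varepsilon\le L\Delta/(4n^2)$. Consider the networks with $\tau=6$, $c_\pi=n3^{-\lfloor n/2\rfloor}$ and all nonzero weights at least $1/6$. For $3\le p\le n/4-2$, the optimal worst-case complexity of stable $p$-vector methods on this family is*

$$
3^{\,n/(2p-2)}\,\frac{L\Delta}{\varepsilon},
$$

*up to a factor polynomial in $n$. In particular, complexity $\mathrm{poly}(n)L\Delta/\varepsilon$ is attainable if and only if $p=\Omega(n/\log n)$.*

*Proof.* Apply Theorems 1 and 2(a) with $\ell=\lfloor n/2\rfloor$ and $\theta=3^{-\ell}$. ∎

*Remark 5.* Let $W$ denote the second term inside the parentheses in (1). The statistical term dominates once $\sigma^2/(n\varepsilon)\ge W$, which corresponds to order $nW^2L\Delta/\sigma^2$ iterations. With the other parameters fixed, the optimal transient time to linear speedup therefore scales as $c_\pi^{-2/(p-1)}$. For three vectors this is $c_\pi^{-1}$, compared with at least $c_\pi^{-2}$ for SMTPP.

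## V. Conclusion

We determined the exponent with which topology mismatch slows linear time-invariant Push-Pull methods. With $p\ge3$ stored vectors it is $1/(p-1)$. CMTPP attains it with two messages per iteration and a noise floor of centralized order, while uncoupled momentum tracking has exponent at least one.

The polynomial factors in (1) are not matched, and the numerical constants are not optimized. The lower bounds concern the class in Definition 1. They do not cover inner loops, agent-dependent coefficients, data-dependent initial states or redesigned weights. Natural next questions are the sharp polynomial factors and the case of time-varying networks.

## Appendix

### A. Proof of Lemma 1

Put $\rho=2^{-1/\tau}\le1-\frac1{2\tau}$. The largest total variation distance between two rows of a stochastic matrix is submultiplicative. Hence each row of $\mathbf R^k-\Pi_R$, and each column of $\mathbf C^k-\Pi_C$, has $\ell_1$ norm at most $2\cdot2^{-\lfloor k/\tau\rfloor}\le4\rho^k$. Define

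$$
\mathcal R=\sum_{k\ge0}\frac{\mathbf R^k-\Pi_R}{(1+w)^{k+1}},\qquad
\mathcal C=\sum_{k\ge0}\frac{\mathbf C^k-\Pi_C}{(1+w)^{k+1}}.
$$

The two resolvents in (9) equal $\Pi_R/w+\mathcal R$ and $\Pi_C/w+\mathcal C$. Thus (9) holds with

$$
\mathbf B=\Pi_R\mathcal C+\mathcal R\Pi_C+w\mathcal R\mathcal C .
$$

The rows of $\mathcal R$ and the columns of $\mathcal C$ have $\ell_1$ norm at most $4/(|1+w|-\rho)\le16\tau$. The rows of $w\mathcal R$ have $\ell_1$ norm at most

$$
\frac{4(|1+w|+1)}{|1+w|-\rho}\le4(1+8\tau)\le36\tau .
$$

Every entry of $\mathbf B$ therefore has modulus at most $32\tau+576\tau^2\le608\tau^2$, which gives the Frobenius bound. The last claim follows from $(\mathbf I-\mathbf J)\Pi_R=0$ and $\Pi_C(\mathbf I-\mathbf J)=0$. ∎

### B. Proof of Lemma 2

On $\mathcal D$, both $|\lambda/(D+\lambda)|$ and $|a/(D+a)|$ are at most $(1-\frac1{2p})^{-1}$. The first $p$ powers of this number are at most $2$. In particular, $|D/(D+\lambda)|\le3$ and $|D/(D+a)|\le3$.

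Let $z_0=1-\frac\lambda{2p}$. The real Möbius map $\beta$ has its pole outside $\mathcal D$, so it maps $\mathcal D\cup\{\infty\}$ onto the disc with diameter $[\beta(z_0),\beta(-z_0)]$. This interval lies in $[0,1+a]$. Hence $|\beta|^j\le2$ for $j\le m$. Since $\kappa=D(1-\beta^m)$ and $1-\beta=(a-\lambda)/(D+a)$,

$$
|\kappa|\le3|D|,\qquad |\kappa|\le2m|D||1-\beta|\le6pa .
$$

It follows that $|1+w|=|z-\kappa|\ge1-7pa\ge1-\frac1{4\tau}$.

Next, $\varphi=\sum_{j=1}^m\binom mj\big(\frac{a-\lambda}{D+\lambda}\big)^j$. Comparing each term with its value at $D=0$ gives $|\varphi|\le2(\delta^{-m}-1)$. By (2), $c_\pi|\varphi|\le\delta/4$.

Finally,

$$
\frac\delta\beta=\delta+(1-\delta)\frac\lambda{D+\lambda}.
$$

Thus $|\delta/\beta|^j\le2$ for $j\le m$, and

$$
|\delta/\beta|^m|\kappa|\le2\Big(\delta|\kappa|+\frac{\lambda|\kappa|}{|D+\lambda|}\Big)\le2(6p\lambda+9\lambda)\le18p\lambda .\qquad∎
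$$

### C. Proof of Lemma 4

Put $\mathbf Y=c_\pi\varphi\mathbf J+\kappa\mathbf B(w)$. This is $w\kappa$ times the matrix in (9). Multiplying (10) on the left by that matrix gives

$$
(\mathbf I+\mathbf Y)(\mathbf X-\mathbf X_0)=-\frac\gamma w\mathbf Y\mathbf G .
$$

By Lemmas 1 and 2, $\mathbf Y$ is analytic on $\mathcal D$ and

$$
\|\mathbf Y\|_F\le\frac\delta4+6pa\cdot608n\tau^2\le\frac12 .
$$

With $\gamma$ as in (3), the claimed representation therefore holds for

$$
\Psi=\Big(1+\frac8\delta\Big)\Big(\frac\delta\beta\Big)^m\mathbf Y(\mathbf I+\mathbf Y)^{-1}.
$$

Lemma 2 and $\lambda=\delta a$ give

$$
\|\Psi\|_F\le\frac9\delta\Big(\frac\delta2+18p\lambda\cdot608n\tau^2\Big)\cdot2\le24 .
$$

At $z=1$ we have $\beta=\delta$ and $w=\kappa=0$. By (2), $\mathbf Y(1)=(\delta/8)\mathbf J$, so $\Psi(1)=\mathbf J$.

The derivative of $\mathbf Y(\mathbf I+\mathbf Y)^{-1}$ is $(\mathbf I+\mathbf Y)^{-1}\mathbf Y'(\mathbf I+\mathbf Y)^{-1}$. Hence $(\mathbf I-\mathbf J)\Psi'(1)(\mathbf I-\mathbf J)$ is a multiple of

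$$
(\mathbf I-\mathbf J)\mathbf Y'(1)(\mathbf I-\mathbf J)=\kappa'(1)(\mathbf I-\mathbf J)\mathbf B(0)(\mathbf I-\mathbf J)=0 .\qquad∎
$$

### D. Proof of Lemma 5

**Step 1. Filter norms.** Put $\omega=\lambda/(2p)$ and $\mu=1/(100\eta L)$, so that $\mu\ge25/\omega$. Define

$$
\mathbf E=\frac{\Psi-\mathbf J}{D},\qquad \tilde{\mathbf E}=\frac{\mathbf E-\mathbf E(1)}{D}.
$$

The disc $|D|\le\omega$ lies in $\mathcal D$. Using the maximum principle on this disc, we obtain throughout $\mathcal D$

$$
\|\mathbf E\|_F\le\frac{25}{\max\{|D|,\omega\}}\le\mu,\qquad \|\tilde{\mathbf E}\|_F\le\frac{2\mu}\omega\le\mu^2 .
$$

On the unit circle $|D|\ge2|\arg z|/\pi$. The mean of $\|\mathbf E\|_F^2$ over the circle is therefore at most $625/\omega\le25\mu$.

For a random sequence, write $\|\mathbf W\|_T^2=\frac1n\sum_{k<T}\mathbb E\|\mathbf W_k\|_F^2$. All such norms below are finite by Assumptions 2 and 3. We use two consequences of Parseval's identity for a stable causal filter.

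- Its gain in $\|\cdot\|_T$ is at most its largest operator norm on the unit circle.
- Its response to the noise $\Xi=\mathbf G-\nabla\mathbf F(\mathbf X)$ has squared norm at most $T\sigma^2/n$ times its mean squared Frobenius norm on the circle. This holds because the noise is uncorrelated across agents and times.

With $\nu^2=T\sigma^2/(n\mu)$, the second fact gives $\|\mathbf E\Xi\|_T\le5\mu\nu$.

**Step 2. A virtual sequence.** Let $K=1/(1+\mu D)$. This filter has gain one, and $\|K\mathbf J\Xi\|_T\le\nu$. Starting from $\hat{\mathbf X}_0=\mathbf X_0$, define causally

$$
\begin{gathered}
\mathbf P=\nabla\mathbf F(\hat{\mathbf X}),\qquad \mathbf Z=(1-K)\mathbf P,\\
\mathbf Q=K\mathbf J\mathbf G+\mu^{-1}\mathbf J\mathbf E(1)\mathbf Z,\qquad \hat{\mathbf X}_{k+1}=\hat{\mathbf X}_k-\eta\mathbf Q_k .
\end{gathered}
$$

All rows of $\hat{\mathbf X}_k$ equal one vector $\hat x_k$, and all rows of $\mathbf J\mathbf P_k$ equal $\nabla F(\hat x_k)$. Put

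$$
g=\|\mathbf J\mathbf P\|_T,\quad y=L\|\mathbf X-\hat{\mathbf X}\|_T,\quad r=\|\mathbf Q-\mathbf J\mathbf P\|_T,\quad A=\sqrt{2L\Delta\mu}.
$$

Note that $\|\mathbf G-\mathbf P-\Xi\|_T\le y$.

Since $\eta L\le1$, smoothness gives

$$
F(\hat x_{k+1})\le F(\hat x_k)-\frac\eta2\|\nabla F(\hat x_k)\|^2+\frac\eta{2n}\|\mathbf Q_k-\mathbf J\mathbf P_k\|_F^2 .
$$

Summing over $k$ and using $2\Delta/\eta=100A^2$, we get

$$
g\le10A+r,\qquad \|\mathbf Q\|_T\le10A+2r. \tag{15}
$$

**Step 3. Error bounds.** The sequence $\mathbf Z$ is the convolution of $(1-1/\mu)^k$ with the increments $\mathbf P_k-\mathbf P_{k-1}$, where $\mathbf P_{-1}=0$. This kernel has $\ell_1$ norm $\mu$ and $\ell_2$ norm at most $\sqrt\mu$. Also $\|\mathbf P_0\|_F^2\le2nL\Delta$, and $\|\mathbf P_k-\mathbf P_{k-1}\|_F\le\eta L\|\mathbf Q_{k-1}\|_F$ for $k\ge1$. Therefore

$$
\|\mathbf Z\|_T\le A+\|\mathbf Q\|_T/100\le1.1A+0.02r. \tag{16}
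$$

The identity $\mathbf Q-\mathbf J\mathbf P=K\mathbf J(\mathbf G-\mathbf P)-\mathbf J\mathbf Z+\mu^{-1}\mathbf J\mathbf E(1)\mathbf Z$ gives

$$
r\le y+\nu+2\|\mathbf Z\|_T. \tag{17}
$$

Next, $1-K=\mu DK$, and $(\mathbf I-\mathbf J)\mathbf E(1)=(\mathbf I-\mathbf J)\mathbf E(1)\mathbf J$ by (11). Subtracting the recursions for $\hat{\mathbf X}$ and $\mathbf X$ thus yields

$$
\frac{\hat{\mathbf X}-\mathbf X}\eta=\mu K\mathbf J\mathbf G+\mathbf E(\mathbf G-\mathbf P)+(\mathbf E+\mu^{-1}\tilde{\mathbf E})\mathbf Z+(\mathbf I-\mathbf J)\mathbf E(1)K\mathbf J\mathbf P .
$$

Since $\|K\mathbf J\mathbf G\|_T\le\|\mathbf Q\|_T+\|\mathbf Z\|_T$, it follows that

$$
100y\le\|\mathbf Q\|_T+3\|\mathbf Z\|_T+y+5\nu+g. \tag{18}
$$

**Step 4. Closing the loop.** By (15), (16) and (18), $y\le0.24A+0.04r+0.06\nu$. Then (17) gives $r\le2.7A+1.2\nu$, so $g+y\le14A+2\nu$. By smoothness of $F$,

$$
T\mathcal E(T)\le(g+y)^2\le392A^2+8\nu^2,
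$$

which implies (12).

For $|z|>1$, the inverse of $\mathbf I+\eta L\mathbf J/D$ is $\mathbf I-\mathbf J+\frac D{D+\eta L}\mathbf J$, whose operator norm is at most $2$. Since $\eta L\|\mathbf E\|_F\le1/100$, the matrix $\mathbf I+\eta L(\mathbf J/D+\mathbf E)$ is invertible. ∎

### E. Proof of Theorem 1

Lemmas 4 and 5 give (12). Choose

$$
\eta=\min\Big\{\frac\lambda{5000pL},\ \frac{n\varepsilon}{1600L\sigma^2}\Big\}.
$$

Then $\mathcal E(T)\le\varepsilon$ for all $T\ge16\Delta/(\eta\varepsilon)$. The complexity bound follows from (3) and (4).

For stability, suppose that $(\mathbf X,\mathbf V,\mathbf M^1,\dots,\mathbf M^m)$ is an eigenvector of $\hat{\mathbf A}$ with eigenvalue $z$, where $|z|>1$. The eliminations in Lemmas 3 and 4, with $\mathbf G=L\mathbf X$, give $(\mathbf I+\eta LD^{-1}\Psi(z))\mathbf X=0$. So $\mathbf X=0$ by Lemma 5. Now (5) and (6) give $(z\mathbf I-\mathbf C)\mathbf V=0$, whence $\mathbf V=0$. By (5) and (7), every $\mathbf M^j$ vanishes, a contradiction. ∎

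### F. Proof of Lemma 6

Every row of $\mathbf R^2$ puts mass at least $1/4$ on node $\ell$. Hence the rows of $\mathbf R^6$ are within total variation distance $(3/4)^3<1/2$. The columns of $\mathbf C$ are already within distance $c\le1/2$.

Direct substitution shows that $\pi_C=\mathbf e_0$ and

$$
(\pi_R)_0=\varrho^\ell=\theta,\qquad (\pi_R)_i=(1-\varrho)\varrho^{\ell-i}\quad(1\le i\le\ell),
$$

with $\pi_R$ zero on the leaves. Thus $c_\pi=n\theta$. Reversal preserves $\tau$ and $c_\pi$.

Let $\mathbf R'$ and $\pi'$ be the restrictions of $\mathbf R$ and $\pi_R$ to the chain. Since $\pi'_\ell\ge2/3$,

$$
\pi'^\top\mathbf R'=\pi'^\top-\tfrac\theta2\mathbf e_\ell^\top\ge(1-\theta)\pi'^\top
$$

entrywise. So the substochastic matrix $\mathbf R'$ has spectral radius $1-t$ with $0\le t\le\theta$. Let $v$ be its left Perron probability vector. The only node outside the chain from which chain nodes pull is the hub, and the entries of $v^\top\mathbf R$ sum to one. This gives (13). ∎

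### G. Proof of Lemma 7

Write $\mathbf H(z)=\sum_{l\ge1}\mathbf H_lz^{-l}$ and $\Phi_k=\sum_{l\le k}\mathbf H_l$. Put $\varepsilon'=\varepsilon/(2L\Delta)\le1/(8n^2)$, so that $s=1/(16n^2\varepsilon'T)$.

For a unit vector $\hat u$, the quadratics with $u=\sqrt{2n\Delta/L}\,\hat u$ satisfy Assumption 2. Without noise, $\mathbf X_k=\Phi_ku$. Therefore, for every $N\ge1$,

$$
\sum_{k<N}\|(\Phi_k-\mathbf J)\hat u\|^2\le\varepsilon'\max\{N,T\}. \tag{19}
$$

Take $\hat u=\mathbf 1/\sqrt n$. The term $k=0$ shows that $\varepsilon'T\ge1$, so $s\le1/16$. Applying (19) with $N=\lfloor4\varepsilon'T\rfloor+1\le T$, we find $k_0$ with $1\le k_0\le4\varepsilon'T$ and $\|\Phi_{k_0}\hat u\|\ge1/2$. By Cauchy–Schwarz, $\sum_{l\le k_0}\|\mathbf H_l\|_F^2\ge1/(4k_0)$.

Now take $u=0$ and independent $N(0,\sigma^2)$ gradient noise. At each time $k\ge k_0$, the mean squared gradient equals

$$
\frac{\sigma^2}n\sum_{l\le k}\|\mathbf H_l\|_F^2\ge\frac{\sigma^2}{16n\varepsilon'T}.
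$$

Its long-run average is at most $\varepsilon$. This proves the bound on $T$.

Finally, let $d_k$ be a fixed entry of $\Phi_k-\mathbf J$, and put $x=1/z$. The corresponding entry of $\mathbf H(z)-\mathbf J$ is $(1-x)\sum_kd_kx^k$, which converges for $|z|>1$ by (19). For real $z>1$, Jensen's inequality and (19) bound its square by

$$
(1-x)\sum_kd_k^2x^k=(1-x)^2\sum_kx^k\sum_{l\le k}d_l^2\le\varepsilon'\big(1+(1-x)T\big).
$$

For $z\le1+2s$, this is at most $\varepsilon'+2s\varepsilon'T\le1/(4n^2)$. ∎

### H. Proof of Lemma 8

We prove the lemma on $\mathcal N_c$ for any transfer function of the form

$$
\mathbf H=(h_0^\top\otimes\mathbf I+h_1^\top\otimes\mathbf R+h_2^\top\otimes\mathbf C)(z\mathbf I-\hat{\mathbf A})^{-1}(b_0\otimes\mathbf I+b_1\otimes\mathbf R+b_2\otimes\mathbf C)
$$

whose entries lie in $[\frac1{2n},\frac3{2n}]$. The transpose of such a function on $\mathcal N_c^\top$ has the same form on $\mathcal N_c$, with transposed coefficients and the indices $1,2$ interchanged. So this also proves the claims for $\mathcal N_c^\top$.

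By continuity, we may assume that $z$ is not an eigenvalue of $\hat{\mathbf A}$. Let $S_i\in\mathbb R^p$ be agent $i$'s block of

$$
(z\mathbf I-\hat{\mathbf A})^{-1}(b_0\otimes\mathbf I+b_1\otimes\mathbf R+b_2\otimes\mathbf C)\mathbf e_0 .
$$

Suppose that a probability vector $v$ satisfies

$$
v_0=0,\qquad v^\top\mathbf R=rv^\top+(1-r)\mathbf e_0^\top. \tag{20}
$$

Then $v^\top\mathbf C=cv^\top$, and $S_v=\sum_iv_iS_i$ obeys

$$
(zI-\hat A_0-r\hat A_1-c\hat A_2)S_v=(1-r)(\hat A_1S_0+b_1),
$$

$$
v^\top\mathbf H\mathbf e_0=(h_0+rh_1+ch_2)^\top S_v+(1-r)h_1^\top S_0 .
$$

Multiplying the first equation by the adjugate matrix and substituting it in the second gives

$$
\chi(z,r,c)\;v^\top\mathbf H\mathbf e_0=(1-r)N(r). \tag{21}
$$

Here $N$ is a polynomial of degree at most $p$. Its coefficients depend on $z$ and $S_0$, but not on $v$.

Condition (20) holds for the unit vector of a leaf with $r=r_j$, and for the vector in (13) with $r=1-t$. In both cases $v^\top\mathbf H\mathbf e_0\in[\frac1{2n},\frac3{2n}]$. Hence (21) yields

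$$
|N(r_j)|\le\frac3n|\chi(z,r_j,c)|,\qquad |\chi(z,1-t,c)|\le2n\theta\,|N(1-t)| .
$$

On $[0,1]$, the $j$th Lagrange basis polynomial for $r_0,\dots,r_p$ is bounded by $(4p)^p/(j!(p-j)!)$. These bounds sum to $(8p)^p/p!\le24^p$. This proves (14).

If $i,i'$ are distinct leaves of weight $r_j$, then $(\mathbf e_i-\mathbf e_{i'})^\top$ is a left eigenvector of both $\mathbf R$ and $\mathbf C$, with eigenvalues $r_j$ and $c$. Every root of $\chi(\cdot,r_j,c)$ is therefore an eigenvalue of $\hat{\mathbf A}$. ∎

### I. Proof of Theorem 2

Let $T$ be the largest value of $T(\varepsilon)$ over the networks in question. We may assume that it is finite. Lemma 7 gives the statistical term. Since $T=L\Delta/(8n^2\varepsilon s)$, it remains to show that $s\lesssim\theta^\xi$.

**Part (a).** For $c\in\{1/4,1/2\}$, call $(r_j,c)$ and $(c,r_j)$ *inner points*, and call $(1-t,c)$ and $(c,1-t)$ *outer points*. Let $M$ be the maximum of $|\chi|$ over $z\in[1+s,1+2s]$ and the inner points. By Lemma 8, the roots at inner points lie in the closed unit disc, so $M>0$. Put

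$$
\Theta=\frac{6\cdot144^p\,\theta M}{s^{p-1}} .
$$

Expand

$$
\chi(z,r,c)=(z-1)^p+\alpha(r,c)(z-1)^{p-1}+\cdots,
$$

where $\alpha(r,c)=p-\operatorname{tr}(\hat A_0+r\hat A_1+c\hat A_2)$. Note that $\alpha$ is affine in $(r,c)$.

**Step 1. The trace at the outer points.** At an outer point, Lemma 8 gives $|\chi|\le6\cdot24^p\theta M$ on $[1+s,1+2s]$. Take divided differences at the nodes $z_i=1+s+is/p$, $i=0,\dots,p$, and use $p^p/p!\le3^p$.

The difference of order $p$ equals $1$ and is bounded by $\Theta/s$. Hence $s\le\Theta$.

The difference of order $p-1$ on $z_0,\dots,z_{p-1}$ equals $\alpha+\sum_{i<p}(z_i-1)$, and its modulus is at most $\Theta$. Hence

$$
|\alpha|\le\Theta+2ps\le3p\Theta .
$$

**Step 2. The trace at the inner points.** Two of the outer points differ by $1/4$ in the first coordinate only. The other two differ by $1/4$ in the second coordinate only. Both slopes of $\alpha$ therefore have modulus at most $24p\Theta$, and $|\alpha|\le51p\Theta$ on $[0,1]^2$.

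**Step 3. Stability.** At an inner point, the roots $\zeta_1,\dots,\zeta_p$ of $\chi$ satisfy $|\zeta_i|\le1$ and $\sum_i(1-\zeta_i)=\alpha$. Thus

$$
|1-\zeta_i|^2\le2\operatorname{Re}(1-\zeta_i)\le2\alpha .
$$

For $z\in[1+s,1+2s]$, using $8s^2\le s\le\Theta$, we get

$$
|z-\zeta_i|^2\le8s^2+4\alpha\le205p\Theta .
$$

Apply this to two factors of $\chi=\prod_i(z-\zeta_i)$, and bound each other factor by $3$. The result is $M\le205p\,3^{p-2}\Theta$. Substituting $\Theta$ and cancelling $M$ gives

$$
s^{p-1}\le137p\cdot432^p\,\theta .
$$

Since $(137p\cdot432^p)^{1/(p-1)}$ is bounded for $p\ge2$, we conclude that $s\lesssim\theta^{1/(p-1)}$.

**Part (b).** Use only the inner points $(r_j,1/2)$ and the outer point $(1-t,1/2)$. Step 1 still gives $s\le\Theta$, and stability gives $M\le3^p$. Hence $s^p\le6\cdot432^p\theta$.

**Part (c).** For the realization of SMTPP in Remark 2,

$$
\chi(z,r,c)=(z-r)(z-c)(z-1+\lambda)+\eta L\lambda\,rz(z-1).
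$$

Take $z=1+s$ and $c=1/2$, and put $\Gamma=s+\lambda+\eta L\lambda z$. Since $s\le1/16$ and $t\le1/3$,

$$
\chi(z,1-t,c)\ge\frac s2\,\Gamma,\qquad 0<\chi(z,r_j,c)\le\Gamma .
$$

Inequality (14), which does not require stability, now gives $s\le12\cdot24^3\,\theta$. ∎
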